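# $\widetilde\Theta(dH)$ Markov Policies Are Necessary and Sufficient for Adversarial Linear MDPs with (Aggregate) Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Wei and Zhou (2026) obtain $\sqrt K$ regret in polynomial time for linear MDPs with unknown transitions, adversarial losses and aggregate bandit feedback. Their algorithm builds lists of $K$ new policies in each of the $K$ episodes. We determine, up to logarithmic factors, how far the number of policies can be reduced. With feature dimension $d$ and horizon $H$, a polynomial-time learner can keep the $\sqrt K$ rate while executing only $O(dH\log^2K)$ distinct Markov policies, three at a time. Conversely, for large $K$, regret $K^{1-\Omega(1)}$ requires $\Omega(dH\log K/\log(dH))$ policies, even with two actions, known transitions and full information.

The main construction merges a weighted list of policies into one Markov policy without knowing the transitions. The merged policy approximates the state distributions of the list. Its trajectories and aggregate losses also suffice to evaluate every member of the list, although no member is ever executed.

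## 1 Introduction

Several polynomial-time algorithms now attain $\sqrt K$ regret in adversarial linear MDPs. Liu, Wei and Zhou (2026) do so under aggregate feedback, and Kulkarni et al. (2026) and Levy et al. (2026) under per-step feedback. All three keep producing new policies throughout the run. With fixed losses, $O(dH\log K)$ policies are enough (Gao et al., 2021; Wang et al., 2021). This difference matters when each policy must be built and checked before use.

We show that adversarial losses require essentially no more policies than this. The learner may switch often, but only among three policies, and it replaces them $O(dH\log^2K)$ times. To our knowledge, no bound below a power of $K$ was known for $\sqrt K$ regret in this setting. Our lower bound shows that the count is optimal up to a factor $O(\log K\log(dH))$. The price is a larger polynomial in $d,H$ in the regret, which we have not optimized.

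Two of the three policies are perturbed leaders. The third must track the losses of all policies and explore the transitions. A list of about $dH$ policies can do this, but executing the list would square the total count. Classically, a list is replaced by the Markov policy that weights its members by their probabilities of reaching the current state (Derman and Strauch, 1966). These probabilities are unavailable in a linear MDP, where a state may never be seen twice. We replace them by *calibrated forecasts* of which member led to the state. One family of calibration equations both preserves the state distributions and separates the aggregate loss into the members' losses.

Section 2 states the result and Section 3 the algorithm. Section 4 bounds the regret, Section 5 constructs the merged policy, and Section 6 proves the lower bound. Section 7 treats computation. Appendix A credits the ideas we use.

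## 2 Preliminaries

We use the model of Liu, Wei and Zhou (2026). The MDP has $H$ layers, $A$ actions, a fixed initial state $s_1$ and unknown kernels $P_h$. An oblivious adversary fixes losses $\ell_{k,h}(s,a)\in[0,1]$. In episode $k$ the learner selects a Markov policy $\pi_k$, which maps states to action distributions. It observes the trajectory and the total loss $L_k$. With $V_k^\pi$ the expected loss of $\pi$, define

$$\mathrm{Reg}_K=\mathbb E\sum_kV_k^{\pi_k}-\min_\pi\sum_kV_k^\pi,\qquad N_K=|\{\pi_1,\dots,\pi_K\}|.$$

**Linear MDPs.** For known features $\phi_h(s,a)\in\mathbb R^d$ of norm at most one,

$$P_h(s'\mid s,a)=\phi_h(s,a)^\top\psi_h(s'),\qquad \ell_{k,h}(s,a)=\phi_h(s,a)^\top\theta_{k,h}.$$

Here $\|\theta_{k,h}\|\le\sqrt d$, and $w_h(f)=\sum_{s'}\psi_h(s')f(s')$ satisfies $\|w_h(f)\|\le\sqrt d\|f\|_\infty$. Put $p=dH$. Stacking the layers gives $V_k^\pi=\langle\theta_k,\phi^\pi\rangle$, where $\phi^\pi\in\mathbb R^p$ is the expected feature vector and $\|\theta_k\|\le\sqrt p$.

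**Theorem 2.1 (Main result).**

(a) *The algorithm of Section 3 runs in time polynomial in $K,d,H,A$. It always has $N_K=O(dH\log^2K)$, and $\mathrm{Reg}_K=\widetilde O(d^{11/2}H^9\sqrt K)$.*

(b) *Let $d\ge3$ and $H\ge2$, and let $\mathcal R\ge1$ be an integer with $K\ge(512p^2)^2\mathcal R$. There is a linear MDP with two actions and known transitions on which any learner guaranteeing $\mathrm{Reg}_K\le\mathcal R$ has, for some loss sequence,*

$$\mathbb E N_K\ge\frac p{64}\cdot\frac{\log(K/\mathcal R)}{\log(512p^2)}.$$

*This holds even with full information and history-dependent policies.*

**Notation.** $\mathbb B$ is the Euclidean unit ball. Vectors in $\mathbb R^p$ are padded with a zero when viewed in $\mathbb R^{p+1}$. Choose large absolute constants $C_1,\dots,C_4$, in this order, and set

$$m=p+2,\quad\epsilon^{-2}=C_1\log K,\quad J=\lceil C_2p\log^2K\rceil,\quad\gamma=\frac1J,\quad\eta=\frac1{64JH^2},$$

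$$\beta=C_3\sqrt{pd\log K},\quad\lambda=\beta/\eta,\quad\mathcal E=H^2\lambda\sqrt{pK},\quad\sigma=C_4mJ\mathcal E.$$

We take $K\ge2$ and prove $\mathrm{Reg}_K=O(J\sigma)$, which is the bound in (a). If $\sigma>K$, any fixed policy achieves this. We therefore assume $\sigma\le K$ in the proof of (a), so all parameters and their inverses are $K^{O(1)}$.

## 3 Algorithm Overview

The algorithm runs in phases. Each phase plans with datasets $\mathcal D_h$ of feature and next-state pairs, frozen at its start. Let $\Lambda_h=I+\sum_{(\phi,s')\in\mathcal D_h}\phi\phi^\top$. Define $\Gamma_h$ in the same way, after rounding feature coordinates toward zero to multiples of $1/K$. Since $d\le K$, we have $\frac13\Lambda_h\preceq\Gamma_h\preceq3\Lambda_h$. Set

$$\nu_h=\|\phi_h\|_{\Gamma_h^{-1}},\qquad\kappa_h=\min\{1,\lambda\nu_h\},\qquad\varphi_h=((1-\kappa_h)\phi_h,\ \kappa_h).$$

These are functions of $(s,a)$, and $\|\varphi_h\|\le1$.

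**Outer sets.** For planning and analysis only, stop a trajectory at step $h$ with probability $\kappa_h(S_h,A_h)$. Let $\tau$ be the stopping step, or $H+1$ if there is none. Define

$$u(\pi)=\mathbb P_\pi(\tau\le H),\qquad r(\pi)=\mathbb E_\pi[H+1-\tau]\in[u(\pi),Hu(\pi)],$$

$$x^\pi=\mathbb E_\pi\big[(\phi_1\mathbf 1\{1<\tau\},\dots,\phi_H\mathbf 1\{H<\tau\},\ H+1-\tau)\big]\in\mathbb R^{p+1}.$$

Write $\bar r=r+1/K$. For levels $l=0,\dots,4J$, put $R_l=3-l/(4J)$ and

$$\mathcal B_l(\pi)=x^\pi+R_l\bar r(\pi)\mathbb B,\qquad\mathcal K_l=\bigcup_\pi\mathcal B_l(\pi),\qquad F_l(v)=\inf_{y\in\mathcal K_l}\langle v,y\rangle.$$

The balls shrink as $l$ grows. They also shrink as data are added. Indeed, more data lower $\kappa$, so we can couple the stopping times to have $\tau'\ge\tau$. The center then moves by at most $2\mathbb E[\tau'-\tau]=2(r-r')$, and the radius falls by at least this much. Taking $\kappa'=0$ shows that $\phi^\pi\in\mathcal B_l(\pi)$. Hence

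$$\|y-\phi^\pi\|\le6\bar r(\pi)\quad\text{and}\quad\|y\|\le8H\qquad\text{for }y\in\mathcal B_l(\pi).\tag{1}$$

We use two subroutines. Their guarantees hold for all calls on the event of Lemma 5.1.

**Lemma 3.1 (Planning between levels).** *$\mathrm{Plan}_l(c)$ returns a deterministic policy $\pi$ and a point $y\in\mathcal B_l(\pi)$ with $\langle c,y\rangle\le F_{l+1}(c)$.*

**Theorem 3.2 (Merging).** *Let $\pi_1,\dots,\pi_m$ be outputs of Plan in the current phase. Let $\omega$ be a probability vector, and put $\bar u=1/K+\sum_i\omega_iu(\pi_i)$. Merge returns one Markov policy $\bar\pi$ with these properties.*

(a) *At each layer, its state distribution is within $3\bar u$ in $\ell_1$ of that of the $\omega$-mixture. Moreover, $\bar u\le2u(\bar\pi)+2/K$.*

(b) *Executing $\bar\pi$ in episode $k$ yields observable numbers $Y_1,\dots,Y_m$ with*

$$\sum_iY_i=L_k,\qquad\sum_i|Y_i|\le3H^2,\qquad\sum_i|\mathbb EY_i-\omega_iV_k^{\pi_i}|\le11H^2\bar u.$$

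The algorithm maintains a Gaussian $\mathcal N(Z_j,\Sigma_j)$ on $\mathbb R^p$, starting from $Z_1=0$ and $\Sigma_1=I$. Phase $j$ sets $l=3(j-1)$ and has four steps.

**Step 1. Measure gaps.** Let $\Phi_j=\mathbb E\langle X,y(X)\rangle$, where $X\sim\mathcal N(Z_j,\Sigma_j)$ and $y(X)$ is the point returned by $\mathrm{Plan}_l(X)$. Obtain $\widehat\Phi_j\in[\Phi_j-1,\Phi_j]$ by Monte Carlo, and define

$$G(y)=\sigma+\langle Z_j,y\rangle-\widehat\Phi_j.$$

Lemma 3.1 gives $\Phi_j\le\mathbb EF_{l+1}(X)\le F_{l+1}(Z_j)$. Thus $G\ge\sigma$ on $\mathcal K_{l+1}$.

**Step 2. Build the probe policy.** The spanner routine of Section 7 finds policies $\pi_1,\dots,\pi_m$ and points $y_i\in\mathcal B_{l+1}(\pi_i)$. With $\rho_i=\sigma/(mG(y_i))$, every affine function $f$ satisfies

$$|f(y)|\le\frac{2m}\sigma G(y)\sum_i\rho_i|f(y_i)|\qquad\text{for all }y\in\mathcal K_{l+2}.\tag{2}$$

Put $\rho=\sum_i\rho_i\le1$. Merge the list with weights $\rho_i/\rho$ to obtain $\bar\pi$.

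**Step 3. Play three policies.** Call $\mathrm{Plan}_{l+2}$ on two independent draws from $\mathcal N(Z_j,\Sigma_j)$. This gives two *leaders* $(\pi^{(1)},y^{(1)})$ and $(\pi^{(2)},y^{(2)})$. Each episode is independently a *probe* with probability $\rho$, and then executes $\bar\pi$. In the other episodes, a fresh copy of EXP3 chooses between the leaders. Only probes add to the datasets.

**Step 4. End the phase.** After $t$ episodes of the phase, let $\widehat Y_{t,i}$ be the sum of $Y_i$ over its probes. Set $\widehat D_0=0$, and let $\widehat D_t$ minimize

$$\sum_i|\widehat Y_{t,i}-\rho_i\langle v,y_i\rangle|\quad\text{over }v\in\mathbb R^p\text{ with }\|v\|_\infty\le K\sqrt d.$$

End the phase when $\|\widehat D_t+2\gamma Z_j\|_{\Sigma_j^{-1}}\ge\epsilon$, when the new data double $\prod_h\det\Lambda_h$, or after episode $K$. In the first case, let $\widehat D$ be a point of the segment $[\widehat D_{t-1},\widehat D_t]$ at which this norm equals $\epsilon$. Otherwise let $\widehat D=\widehat D_t$. Update

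$$g_j=\widehat D+2\gamma Z_j,\qquad Z_{j+1}=\frac{Z_j+g_j}{1+3\gamma},\qquad\Sigma_{j+1}=\frac{\Sigma_j+g_jg_j^\top}{(1+3\gamma)^2}.$$

## 4 Regret Analysis

**Lemma 4.1 (Number of phases).** *Step 4 is well defined, and there are fewer than $J$ phases. The norms of $g_j,Z_j,\Sigma_j$ are $O(K^5)$.*

*Proof.* Consider $j\le J$ and put $\alpha=1/(1+3\gamma)$. We have

$$Z_j=\sum_{i<j}\alpha^{j-i}g_i,\qquad\Sigma_j\succeq\sum_{i<j}\alpha^{2(j-i)}g_ig_i^\top.$$

Cauchy–Schwarz gives $\|2\gamma Z_j\|_{\Sigma_j^{-1}}\le2/\sqrt J<\epsilon$, so the point $\widehat D$ exists. Since $\|\widehat D\|\le K^2$, induction gives $\|Z_j\|\le jK^2$ and $\|g_j\|\le3K^2$. Hence $\Sigma_{j+1}\preceq(1+9K^5)I$.

If $n_1$ of the first $j$ phases end by the first rule, then

$$\log\det\Sigma_{j+1}\ge-6p+n_1\log(1+\epsilon^2).$$

Thus $n_1=O(p\epsilon^{-2}\log K)$. At most $p\log_2(1+K)$ phases end by the second rule. For large $C_2$, the total is less than $J$. ∎

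The *probe history* consists of the Monte Carlo samples, the probe coins and the probe episodes. It determines the phases and all quantities in Steps 1, 2 and 4. The leaders never influence it.

Consider the per-episode variables $Y_i$, the coordinates of $\theta_k$, and $\min\{1,\lambda\sum_h\nu_h(S_h,A_h)\}$, each set to zero outside probes. Call the probe history *good* if:

- the event of Lemma 5.1 holds and all Monte Carlo estimates are accurate;
- over every prefix of every phase, each variable's sum is within $O(\sqrt{K\log K})$ times its range of the sum of its conditional means.

By Azuma's inequality and a union bound, the history is good with probability $1-O(1/K)$. Condition on a good history. Fix a phase of length $n$, let $D_t$ be the sum of its first $t$ loss vectors, and put $D=D_n$.

**Lemma 4.2 (Accuracy relative to the gap).** *For every $\pi$ and $y\in\mathcal B_{l+2}(\pi)$,*

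$$|\langle\widehat D-D,y\rangle|\le\gamma G(y),\qquad|\langle D,\phi^\pi-y\rangle|\le\gamma G(y).$$

*The probes of the phase have total loss at most $\sum_i\rho_i\langle\widehat D,y_i\rangle+O(\mathcal E)$.*

*Proof.* Before the last episode, the determinant product has not doubled. Since $\det(I+M)\ge1+\operatorname{tr}M$ for $M\succeq0$, the features collected until then satisfy $\sum\|\phi_h\|_{\Lambda_h^{-1}}^2\le1$. The sum of $\nu_h$ over all probe steps is therefore at most $\sqrt3(\sqrt{HK}+H)$.

Also, $u(\bar\pi)\le\mathbb E_{\bar\pi}\min\{1,\lambda\sum_h\nu_h\}$. Goodness, Theorem 3.2(a) and $r\le Hu$ now give

$$n\rho\bar u=O(\lambda\sqrt{HK}),\qquad n\sqrt p\sum_i\rho_i\bar r(\pi_i)=O(\mathcal E).\tag{3}$$

By goodness, Theorem 3.2(b) and (1), every $t\le n$ satisfies

$$\sum_i|\widehat Y_{t,i}-\rho_i\langle D_t,y_i\rangle|\le O(mH^2\sqrt{K\log K})+11H^2n\rho\bar u+6n\sqrt p\sum_i\rho_i\bar r(\pi_i)=O(\mathcal E).$$

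The vector $D_t$ is feasible in Step 4, so $\sum_i\rho_i|\langle\widehat D_t-D_t,y_i\rangle|=O(\mathcal E)$. Interpolating over the last episode adds at most $8H\sqrt p$. Hence

$$\sum_i\rho_i|\langle\widehat D-D,y_i\rangle|=O(\mathcal E).$$

The total probe loss equals $\sum_i\widehat Y_{n,i}$, which proves the last claim. The first claim follows from (2) when $C_4$ is large.

For the second claim, reset the last coordinate of $y$ to $r(\pi)$. The point stays in $\mathcal B_{l+2}(\pi)$, and $G$ is unchanged. Apply (2) there to the last coordinate, whose absolute value at $y_i$ is at most $4\bar r(\pi_i)$. With (3), this gives $n\sqrt p\,\bar r(\pi)=O(m\mathcal E/\sigma)\,G(y)$. Now use (1) and $\|D\|\le n\sqrt p$. ∎

The next lemma shows that the advantage of the better leader pays for enlarging the Gaussian. Put $c_j=(1+3\gamma)\Phi_{j+1}-\Phi_j$. After the last phase, define $\Phi_{j+1}$ as in Step 1.

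**Lemma 4.3 (Two leaders suffice).** *Over the draw of the leaders,*

$$\mathbb E\min\{\langle g_j,y^{(1)}\rangle,\langle g_j,y^{(2)}\rangle\}\le c_j+1.$$

*Moreover, $\langle g_j,y\rangle\le c_j+G(y)$ for all $y\in\mathcal K_{l+1}$.*

*Proof.* Let $X\sim\mathcal N(Z_j,\Sigma_j)$ and $X'=X+\xi g_j$, with an independent $\xi\sim\mathcal N(1,1)$. Then $X'/(1+3\gamma)$ is the Gaussian of the next phase. Since the outer sets shrink as data are added,

$$\Phi_j+c_j\ge\mathbb EF_{l+3}(X').\tag{4}$$

Put $\delta=\|g_j\|_{\Sigma_j^{-1}}\le\epsilon\le1/10$ and $U=g_j^\top\Sigma_j^{-1}(X-Z_j)\sim\mathcal N(0,\delta^2)$. A Gaussian change of measure gives $\mathbb Ef(X')=\mathbb E[w_0f(X)]$ and $\mathbb E[\xi f(X')]=\mathbb E[w_1f(X)]$, where

$$w_0=\frac1{\sqrt{1+\delta^2}}\exp\left(\frac{U^2+2U-\delta^2}{2(1+\delta^2)}\right),\qquad w_1=\frac{1+U}{1+\delta^2}\,w_0.$$

Both weights have mean one and fourth moment $O(1)$. Both lie in $[1/2,3/2]$ unless $|U|>1/10$, an event of probability at most $2K^{-C_1/200}$. The functions below have second moments $K^{O(1)}$. For large $C_1$, Hölder's inequality therefore bounds the contribution of this event by one.

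Let $y(v)$ be the point returned by $\mathrm{Plan}_{l+2}(v)$, and take $f(v)=\langle g_j,y(v)\rangle$. Lemma 3.1 gives

$$F_{l+3}(X')\ge\langle X',y(X')\rangle\ge F_{l+1}(X)+\xi f(X').$$

Write $f=f(X)$, and let $f'$ be an independent copy. By (4) and Step 1,

$$
\begin{aligned}
c_j&\ge\mathbb E[w_1f]=\mathbb Ef+\mathbb E[(w_1-1)(f-\mathbb Ef)]\\
&\ge\mathbb Ef-\tfrac12\mathbb E|f-\mathbb Ef|-1\\
&\ge\mathbb Ef-\tfrac12\mathbb E|f-f'|-1=\mathbb E\min\{f,f'\}-1.
\end{aligned}
$$

For the second claim, fix $y\in\mathcal K_{l+1}$ and take $f(v)=\langle v,y\rangle-F_{l+1}(v)\ge0$. Then

$$\langle Z_j+g_j,y\rangle-\Phi_j-c_j\le\mathbb Ef(X')\le2\mathbb Ef(X)+1\le2(\langle Z_j,y\rangle-\Phi_j)+1.$$

Rearranging and using $\sigma\ge1$ proves the claim. ∎

**Proof of Theorem 2.1(a).** Lemma 4.1 gives $N_K\le3J$, including the fallback policy of Section 7. For the regret, put $b_j=2\gamma(\sigma-\widehat\Phi_j)$, so that

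$$\langle\widehat D,y\rangle+2\gamma G(y)=\langle g_j,y\rangle+b_j.\tag{5}$$

*Leader episodes.* Two-armed EXP3, tuned to $K$, has pseudo-regret at most $2H\sqrt K$ over any at most $K$ rounds with losses in $[0,H]$ (Bubeck and Cesa-Bianchi, 2012, Theorem 3.1). By goodness, every policy $\pi$ has expected total loss $(1-\rho)\langle D,\phi^\pi\rangle\pm O(\mathcal E)$ on these episodes. Lemma 4.2 and (5) give $\langle D,\phi^{\pi^{(i)}}\rangle\le\langle g_j,y^{(i)}\rangle+b_j$. By Lemma 4.3, the learner's expected loss on these episodes is at most $(1-\rho)(c_j+b_j)+O(\mathcal E)$.

*Probes.* By Lemma 4.2, (5) and Lemma 4.3, their loss is at most

$$\sum_i\rho_i\big(c_j+b_j+G(y_i)\big)+O(\mathcal E)=\rho(c_j+b_j)+\sigma+O(\mathcal E).$$

The phase therefore has expected loss at most $c_j+b_j+O(\sigma)$.

*Comparator.* The comparator's feature vector $\phi^*$ lies in every outer set. Hence $t_j=\langle Z_j,\phi^*\rangle-\Phi_j\ge0$, and $G(\phi^*)\le t_j+\sigma+1$. The update gives

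$$c_j=\langle g_j,\phi^*\rangle+t_j-(1+3\gamma)t_{j+1}.$$

By (5) and Lemma 4.2, $\langle g_j,\phi^*\rangle+b_j\le\langle D,\phi^*\rangle+3\gamma G(\phi^*)$. Thus

$$c_j+b_j-\langle D,\phi^*\rangle\le(1+3\gamma)(t_j-t_{j+1})+3\gamma(\sigma+1).$$

Summing over phases and using $t_1\le8H\sqrt p$ gives regret $O(J\sigma)$. Bad histories contribute $O(H)$. ∎

## 5 From a policy list to a single Markov policy

### 5.1 Evaluating from past transitions

Let $\widehat w_h(f)=\Lambda_h^{-1}\sum_{(\phi,s')\in\mathcal D_h}\phi f(s')$ and $\widehat P_hf=\phi_h^\top\widehat w_h(f)$. Appendix B specifies a finite family of linear spaces containing every function to which we apply $\widehat P_h$. We call their members *admissible*.

**Lemma 5.1 (Confidence).** *With probability at least $1-1/K$, for every dataset that occurs and every admissible $f$, pointwise,*

$$(1-\kappa_h)|(\widehat P_h-P_h)f|\le\eta\kappa_h\|f\|_\infty.$$

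*In particular, $|(1-\kappa_h)\widehat P_hf|\le\|f\|_\infty$.*

Let $\mu_h^\pi(f)=\mathbb E_\pi[f(S_h)\mathbf 1\{\tau\ge h\}]$. For an output $\pi$ of Plan, let $T_hf(s)$ be $(1-\kappa_h)P_hf$ evaluated at $(s,\pi_h(s))$. Then $\mu_h^\pi(f)=T_1\cdots T_{h-1}f(s_1)$. Define $\widehat T_h$ and $\widehat\mu_h^\pi$ in the same way with $\widehat P_h$.

The difference $\widehat\mu_h^\pi(f)-\mu_h^\pi(f)$ telescopes into the terms

$$T_1\cdots T_{i-1}(\widehat T_i-T_i)\widehat T_{i+1}\cdots\widehat T_{h-1}f(s_1),\qquad i<h.$$

By Lemma 5.1, term $i$ has absolute value at most $\eta\|f\|_\infty\mathbb P_\pi(\tau=i)$. Therefore

$$|\widehat\mu_h^\pi(f)-\mu_h^\pi(f)|\le\eta u(\pi)\|f\|_\infty,\qquad|\widehat\mu_h^\pi(f)|\le\|f\|_\infty.\tag{6}$$

By linearity, (6) also holds in Euclidean norm for vector functions whose coordinates lie in one admissible space.

### 5.2 Forecasting which policy led to a state

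Fix a layer $h$. Let $\Psi(s)$ be the matrix with columns $\varphi_h(s,\pi_{i,h}(s))$, $i\in[m]$. For a label $j\in[m]$ and a forecast $w$ in the probability simplex on $[m]$, define $\mathrm{res}_j(s,w)\in\mathbb R^{m(d+1)}$ by its blocks:

$$\mathrm{res}_j(s,w)_i=(\mathbf 1\{i=j\}-w_i)\,\Psi(s)(e_i-w).$$

Its norm is at most $3$. A *forecaster* assigns to each state a random forecast $W$. Its residual is

$$z=\sum_j\omega_j\,\mu_h^{\pi_j}\big(\mathbb E_W\mathrm{res}_j(\cdot,W)\big).\tag{7}$$

The true conditional law of the label given the state has residual zero. Any forecaster with small residual will serve in its place.

**Lemma 5.2.** *One can compute a forecaster whose residual blocks satisfy $\sum_i\|z_i\|\le\varepsilon:=\bar u/(2H^2\sqrt d)$.*

*Proof.* Let $T=\lceil3K^2\eta^{-2}\log m\rceil$. We first control the residual in one direction $\Theta$ with $\|\Theta\|\le1$.

At state $s$, run Hedge on $m$ experts for $T$ rounds. When its current distribution is $w$, give expert $i$ the gain $\langle\Theta_i,\Psi(s)(e_i-w)\rangle\in[-2,2]$. The regret to expert $j$ in that round is exactly $\langle\Theta,\mathrm{res}_j(s,w)\rangle$. On every sequence of gains in $[-2,2]$, Hedge has regret at most $3\sqrt{T\log m}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2).

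Let $W$ be a uniformly random iterate, and call the resulting residual $z(\Theta)$. The regret bound holds for every $s$ and $j$, so

$$\langle\Theta,z(\Theta)\rangle\le3\sqrt{(\log m)/T}.$$

Let $\widehat z(\Theta)$ be (7) computed with $\widehat\mu$. By (6), $\|\widehat z\|\le3$ and $\|\widehat z-z\|\le3\eta u_\omega$, where $u_\omega=\sum_j\omega_ju(\pi_j)$.

We now control all directions. Set $M_0=0$ and $M_t=M_{t-1}+\widehat z(\Theta_t)$. Here $\Theta_t$ is $M_{t-1}/\|M_{t-1}\|$, rounded toward zero on a fixed grid with Euclidean error at most $T^{-1/2}$, and $0/0=0$. With $b=3\eta u_\omega+6\sqrt{(\log m)/T}$,

$$\|M_t\|^2\le\|M_{t-1}\|^2+2b\|M_{t-1}\|+9.$$

Induction gives $\|M_t\|\le bt+3\sqrt t$. The uniform mixture of the $T$ forecasters thus has

$$\|z\|\le6\eta u_\omega+9\sqrt{(\log m)/T}\le6\eta\bar u.$$

Finally, $\sum_i\|z_i\|\le6\sqrt m\,\eta\bar u\le\varepsilon$, since $\sqrt{md}\le2J$. ∎

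### 5.3 The merged policy

At layer $h$, the policy $\bar\pi$ draws a forecast $W_h$ for the current state. It then draws $I_h\sim W_h$ and takes action $\pi_{I_h,h}(S_h)$. All draws are fresh, so $\bar\pi$ is Markov. If only actions are recorded, $(W_h,I_h)$ can be drawn afterward from its conditional law. Define

$$Y_i=L_k\Big(\omega_i+\sum_h\big(\mathbf 1\{I_h=i\}-W_{h,i}\big)\Big).$$

**Proof of Theorem 3.2.** Write $\mu_h=\sum_j\omega_j\mu_h^{\pi_j}$ and $\bar\mu_h=\mu_h^{\bar\pi}$.

*(a)* Since $\sum_iw_i(e_i-w)=0$, summing the blocks of (7) gives

$$\sum_iz_i=\sum_j\omega_j\mu_h^{\pi_j}(\Psi e_j)-\mu_h(\Psi\,\mathbb EW).$$

Thus one step of $\bar\pi$ from $\mu_h$ matches the mixture's mean of $\varphi_h$ to within $\varepsilon$. The integral of $f$ at the next layer is the inner product of this mean with $(w_h(f),0)$. The stopped kernel is an $\ell_1$ contraction, so induction gives

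$$\|\bar\mu_h-\mu_h\|_1\le(h-1)\sqrt d\,\varepsilon.\tag{8}$$

The last coordinate of $\varphi_h$ is the stopping probability. Summing its errors over layers yields $|u(\bar\pi)-u_\omega|\le H^2\sqrt d\,\varepsilon=\bar u/2$. Hence $\bar u\le2u(\bar\pi)+2/K$ and $u(\bar\pi)\le3\bar u/2$. Removing the stopping adds at most $u(\bar\pi)+u_\omega$ to (8), for a total of at most $3\bar u$.

*(b)* The first two claims follow from the definition of $Y_i$. For the third, let $\widetilde L$ be the loss of the steps before $\tau$, and let $\widetilde V^\pi=\mathbb E_\pi\widetilde L$. Define $\widetilde Y_i$ like $Y_i$, using $\widetilde L$ and only the terms with $h\le\tau$. The two agree when $\tau=H+1$, so

$$\sum_i|\mathbb EY_i-\mathbb E\widetilde Y_i|\le6H^2u(\bar\pi)\le9H^2\bar u.$$

The stopped action-value function of $\bar\pi$ takes values in $[0,H]$. It equals $\langle q_h,\varphi_h\rangle$ for some $q_h$ with $\|q_h\|\le H\sqrt d$. Given the past, $S_h$ and $W_h$, the factor $\mathbf 1\{I_h=i\}-W_{h,i}$ has mean zero. Losses before step $h$ therefore cancel, and

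$$\mathbb E\widetilde Y_i=\omega_i\widetilde V^{\bar\pi}+\sum_h\bar\mu_h\Big(\mathbb E_W\big[W_i\,q_h^\top\Psi(e_i-W)\big]\Big).$$

By (8), replacing $\bar\mu_h$ with $\mu_h$ costs at most $H(h-1)\sqrt d\,\varepsilon$, summed over $i$. By (7), the resulting term equals

$$\omega_i\,\mu_h^{\pi_i}\big(q_h^\top\Psi(e_i-\mathbb EW)\big)-q_h^\top z_i.$$

The function inside $\mu_h^{\pi_i}$ is the advantage of $\pi_i$ relative to $\bar\pi$ in the stopped MDP. These advantages telescope over $h$ to $\widetilde V^{\pi_i}-\widetilde V^{\bar\pi}$. Consequently,

$$\sum_i|\mathbb E\widetilde Y_i-\omega_i\widetilde V^{\pi_i}|\le\sum_hHh\sqrt d\,\varepsilon\le H\bar u/2.$$

Finally, $\sum_i\omega_i|\widetilde V^{\pi_i}-V_k^{\pi_i}|\le H\bar u$. The three errors sum to at most $11H^2\bar u$. ∎

## 6 Lower Bound

We prove Theorem 2.1(b), with notation local to this section. The adversary reveals the digits of about $dH$ thresholds one at a time. Each new digit invalidates, on average, half of the policies that were still usable. Set

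$$n=\lfloor(d-1)/2\rfloor,\quad q=n(H-1),\quad B=32q,\quad x=\frac{\log(K/\mathcal R)}{\log(512p^2)},\quad M=\lfloor x\rfloor-1.$$

Then $p/8\le q\le p/2$, and $M\ge x/3$ because $x\ge2$.

**The MDP.** At each layer $h=2,\dots,H$, the state $(i,v)$ is drawn uniformly and independently of the past. Here $i\in[n]$, and $v$ is the midpoint of one of $B^M$ equal subintervals of $[0,1]$. Action $a\in\{0,1\}$ has feature $(1,ae_i,ave_i)/\sqrt3$, padded with zeros. Layer 1 has only the constant feature and zero loss. We use losses

$$\tfrac12+\tfrac12\,a\,c_i(v-y_i),\qquad c_i,y_i\in[0,1].$$

Their parameter norm is at most $\frac{\sqrt3}2\sqrt{2n+1}\le\sqrt d$. The transitions use only the constant feature, so $\|w_h(f)\|\le\sqrt3\|f\|_\infty$. From now on, $i\in[q]$ ranges over all pairs of a layer and an index.

For any policy, let $z_i$ be its probability of action 1 given index $i$. Then $\mathbb E[av\mid i]\ge z_i^2/2$. Equality holds for $a=\mathbf 1\{v<z_i\}$ when $z_i$ is a multiple of $B^{-M}$. After subtracting a policy-independent constant, the expected episode loss is therefore at least

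$$\frac1{4n}\sum_ic_i(z_i-y_i)^2,\tag{9}$$

with equality for these threshold policies. We call this shifted loss the *excess*.

**The losses.** Draw independent uniform bits $b_{l,i}$ for $l\in[M]$ and $i\in[q]$. There are $qM$ stages. Each reveals one bit, in lexicographic order of $(l,i)$. A stage with first index $l$ lasts $T_0(2B^2)^l$ episodes, where $T_0=256n\mathcal R$. The total length is at most

$$2qT_0(2B^2)^M\le\mathcal R(512p^2)^{M+1}\le K.$$

Any remaining episodes have zero loss. During a stage with first index $l$, coordinate $i$ has $l_i\in\{l-1,l\}$ revealed digits. The stage uses

$$y_i=\sum_{l'\le l_i}b_{l',i}B^{-l'},\qquad c_i=B^{2(l_i-l)}.$$

The comparator uses the thresholds $\sum_{l'\le M}b_{l',i}B^{-l'}$. Each is within $2B^{-l_i-1}$ of $y_i$. By (9), its excess per episode is at most $qB^{-2l-2}/n$. Its total excess through any stage with first index $l$ is thus at most

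$$\frac{2q^2T_02^l}{nB^2}=\frac{T_02^l}{512n}.\tag{10}$$

**Every stage needs a consistent policy.** Round each $z_i$ to the nearest number with $M$ base-$B$ digits in $\{0,1\}$, breaking ties by a fixed rule. The resulting $qM$ digits are the *code* of the policy. Call the policy *consistent* if its code agrees with all revealed bits.

Two such numbers that first differ in digit $l'$ are at least $B^{-l'}/2$ apart. An inconsistent policy therefore has $|z_i-y_i|\ge B^{-l_i}/4$ for some $i$. By (9), its excess is at least $B^{-2l}/(64n)$. A stage played without any consistent policy has total excess at least $T_02^l/(64n)$.

Fix the bits and a stage, and replace all later losses by zero. This does not change the learner's behavior through that stage. Excesses are nonnegative and $\mathcal R\le T_02^l/(512n)$. The regret guarantee and (10) give

$$\mathbb P(\text{no consistent policy is played in the stage})\le\frac{2/512}{1/64}=\frac14.$$

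**Counting.** Let $\Pi_t$ be the set of policies played through stage $t$ whose codes agree with the first $t$ bits. We have shown that $\mathbb E|\Pi_t|\ge3/4$. The next bit is independent of $\Pi_t$. In expectation, at least $3/8$ policies therefore have their first wrong digit at position $t+1$.

These groups are disjoint for $t=1,\dots,qM-1$, and they are disjoint from $\Pi_{qM}$. Hence $\mathbb EN_K\ge\frac38qM\ge px/64$. Some fixed choice of the bits attains this bound. ∎

## 7 Computation

We count real arithmetic operations, Gaussian draws and feature evaluations. Plan and Merge evaluate functions only at $s_1$, at stored next states and at states being visited. Each evaluation takes polynomial time. In Step 1, the sampled variable has variance $K^{O(1)}$. By Chebyshev's inequality, a mean of $K^{O(1)}$ samples, lowered by $1/2$, is accurate with probability $1-K^{-2}$. Step 4 is a linear program, and additive accuracy one suffices.

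For Step 2, call $\mathrm{Plan}_{l+2}$ once to obtain $(\pi,y)$. Start with the $m$ points $y$ and $y+e_i/(4JK)$, $i\in[p+1]$, which all lie in $\mathcal B_{l+1}(\pi)$. Given the current points, define affine functions $a_i$ by

$$(y,1)=\sum_ia_i(y)\,\frac{(y_i,1)}{G(y_i)}.$$

For each $i$ and each sign, call $\mathrm{Plan}_{l+1}$ on the linear part of $2G\pm a_i$. If that affine function is negative at the returned point, replace $(\pi_i,y_i)$ by the output and repeat.

A replacement more than doubles the absolute determinant of the basis $\{(y_i,1)/G(y_i)\}$. This determinant starts above $K^{-O(p)}$ and stays below $K^{O(p)}$, so there are $O(p\log K)$ replacements. At termination, Lemma 3.1 gives $|a_i|\le2G$ on $\mathcal K_{l+2}$, which implies (2).

If the replacement bound is exceeded, or a point has $G(y_i)<\sigma$, the learner plays one fixed policy for all remaining episodes. Neither case occurs on a good history.

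## Appendix A Related Work

**Adversarial linear MDPs.** Liu, Wei and Zimmert (2024) first obtained $\sqrt K$ regret, with exponential computation. Liu, Wei and Zhou (2026) obtain $\widetilde O(d^5H^{9/2}\sqrt K)$ efficiently under aggregate feedback. We take from them the use of shrinking outer sets, policy-dependent error certificates, and a correction proportional to the cumulative loss estimate. Under per-step feedback, Kulkarni et al. (2026) obtain $\widetilde O(d^3H^4\sqrt K)$, and Levy et al. (2026) obtain $\widetilde O((d^{3/2}H^{11/4}+d^{7/4}H^{9/4})\sqrt K)$. Our stopped process is a version of the contracted features of Cassel and Rosenberg (2024).

**Few policies.** For fixed losses, Huang et al. (2022) prove that $\Omega(dH)$ deployments are needed with deterministic policies. Their bound for general policies is $\widetilde\Omega(H)$. Theorem 2.1(b) shows that adversarial losses force the factor $d$ for general policies too. Its halving step is the familiar mistake-tree argument (Littlestone, 1988).

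**Online learning.** Lemma 4.3 builds on the perturbed-leader analysis of Kalai and Vempala (2005) and its smoothing interpretation (Abernethy et al., 2014). The spanner is that of Awerbuch and Kleinberg (2008), reweighted by inverse gaps as in Zhu et al. (2022). Determinant doubling is due to Abbasi-Yadkori et al. (2011).

**Merging and calibration.** Sun et al. (2019) match state distributions layer by layer for imitation learning. Theorem 3.2 must also recover each member's loss. For this it uses the cancellation of past losses observed by Lancewicki and Mansour (2025). Lemma 5.2 combines approachability (Blackwell, 1956) with defensive forecasting (Vovk et al., 2005). Running a no-regret learner against its own iterates is a known method for expected variational inequalities (Zhang et al., 2025).

## Appendix B Omitted Proofs

**Proof of Lemma 3.1.** Normalize $c=(c_1,\dots,c_H,c_0)$ to unit length, taking any unit vector if $c=0$. Let $R=(R_l+R_{l+1})/2$. Then $\langle c,x^\pi\rangle-Rr(\pi)$ is the value of $\pi$ in the stopped MDP with costs

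$$(1-\kappa_h)\langle c_h,\phi_h\rangle+\kappa_h(c_0-R)(H+1-h).$$

Each cost has absolute value at most $4H$. Starting from $\widehat V_{H+1}=0$, compute

$$\vartheta_h=\big(c_h+\widehat w_h(\widehat V_{h+1}),\ (c_0-R)(H+1-h)\big),\qquad\widehat Q_h=\langle\vartheta_h,\varphi_h\rangle.$$

Round $\vartheta_h$ toward zero to multiples of $K^{-5}$. Let $\pi_h$ minimize the resulting linear function, with fixed tie-breaking, and put $\widehat V_h(s)=\widehat Q_h(s,\pi_h(s))$. Then $\widehat V_h\le\min_a\widehat Q_h+1/(16JHK)$. Backward induction with Lemma 5.1 gives $\|\widehat V_h\|_\infty\le4H^2$ and $\|\vartheta_h\|\le K^4$.

Each backup has error at most $4H^2\eta\kappa_h=\kappa_h/(16J)$. Unrolling along any Markov policy $\pi'$ gives

$$\widehat V_1(s_1)\le\langle c,x^{\pi'}\rangle-Rr(\pi')+\frac{\bar r(\pi')}{16J}.$$

Let $\widehat x$ estimate $x^\pi$ using $\widehat\mu^\pi$, and let $\widehat r$ be its last coordinate. By (6), $\|\widehat x-x^\pi\|\le2H^2\eta r(\pi)$. By linearity, $\widehat V_1(s_1)=\langle c,\widehat x\rangle-R\widehat r$. Return $\pi$ and $y=\widehat x-R(\widehat r+1/K)c$. Then

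$$\|y-x^\pi\|\le(R+8H^2\eta)\bar r(\pi)=R_l\bar r(\pi).$$

Also, $\langle c,y\rangle\le\langle c,x^{\pi'}\rangle-R_{l+1}\bar r(\pi')$ for every $\pi'$. The infimum of the right side is $F_{l+1}(c)$. ∎

**Proof of Lemma 5.1.** At layer $h$, the admissible spaces are the spans of the coordinates of each of the following functions:

- $s\mapsto\varphi_h(s,\pi_h(s))$, indexed by $\Gamma_h$ and a rounded $\vartheta_h$ of norm at most $K^4$;
- $s\mapsto\mathbb E_W\mathrm{res}_j(s,W)$ for one Hedge forecaster, indexed by $\Gamma_h$, $m$ such decision rules, $j$ and a rounded $\Theta$.

Each parameter lies on a fixed grid with $K^{O(1)}$ values per coordinate. There are thus $K^{O(pd)}$ spaces, each of dimension $O(pd)$.

For a fixed $f$ with $\|f\|_\infty\le1$, Theorem 2 of Abbasi-Yadkori et al. (2011) gives, with probability $1-\delta$ and at all times,

$$\|\widehat w_h(f)-w_h(f)\|_{\Lambda_h}\le\sqrt{d\log(1+K)+2\log(1/\delta)}+\sqrt d.$$

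The sup-norm unit ball of each space has a $1/2$-net of size $5^{O(pd)}$. Take a union bound over layers, spaces and nets. Since $\widehat w_h-w_h$ is linear, the bound extends to each ball at the cost of a factor two. For large $C_3$, this gives $|(\widehat P_h-P_h)f|\le\beta\nu_h\|f\|_\infty$. Finally, $(1-\kappa_h)\beta\nu_h\le\eta\kappa_h$, because either $\kappa_h=1$ or $\kappa_h=\lambda\nu_h$. ∎
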